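# Convergence of Alternating Direction Multiplier Decomposition by a Least-Residual Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein's 1991 report on decomposition of convex programs rests on a theorem about the alternating direction method of multipliers. The setting is finite-dimensional, with a constraint matrix of full column rank, summable errors, and relaxation factors in a compact subinterval of (0, 2). The iterates converge if a Kuhn-Tucker pair exists, and are unbounded if the dual problem has no solution. This paper obtains both assertions from one short argument: a cluster point with the least residual must have residual zero. The argument uses no telescoping estimate, fixed point theorem, or maximal monotonicity. The report's theorems on monotropic and block-separable programs are then proved under their original hypotheses.

## 1. Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^s\to(-\infty,+\infty]$ be closed proper convex functions, let $M$ be an $s\times n$ matrix, and take the problem

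$$\text{minimize}\quad f(x)+g(Mx). \tag{1}$$

Write $a\approx_\varepsilon b$ when the euclidean distance $\|a-b\|$ is at most $\varepsilon$. Starting from any $z^0,p^0\in\mathbb R^s$, the *generalized alternating direction method of multipliers* computes

$$x^{k+1}\approx_{\mu_k}\arg\min_x\Big\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-z^k\|^2\Big\}, \tag{2}$$

$$z^{k+1}\approx_{\nu_k}\arg\min_z\Big\{g(z)-\langle p^k,z\rangle+\tfrac\lambda2\|\rho_kMx^{k+1}+(1-\rho_k)z^k-z\|^2\Big\}, \tag{3}$$

$$p^{k+1}=p^k+\lambda\big(\rho_kMx^{k+1}+(1-\rho_k)z^k-z^{k+1}\big). \tag{4}$$

Throughout, the parameters satisfy

$$\lambda>0,\qquad 0<\inf_k\rho_k\le\sup_k\rho_k<2. \tag{5}$$

Eckstein [6] quotes a convergence theorem for (2)-(4) from his work with Bertsekas [7], and derives from it the convergence of two decomposition algorithms. All three theorems are proved below, numbered as in [6].

The customary analysis, which goes back to Gabay [9], rewrites the method as the Douglas-Rachford iteration of Lions and Mercier [12]; Eckstein and Yao [8] give a tutorial account. Two substantial tasks then remain. The first is to show that the residuals vanish when a solution exists. One squares a perturbed distance inequality, bounds the error terms, and sums over the iterations [5, 7]. The second is to show that a solution exists when the iterates are bounded. In [7], this is done by truncating a maximal monotone operator and applying an existence theorem. Alternatively, one can use Ishikawa's theorem on bounded orbits [10], as extended to inexact iterations by Bravo, Cominetti and Pavez-Signé [2] through a Markov chain estimate.

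This paper keeps the Douglas-Rachford change of variables, but replaces both tasks by one extremal choice. Among the cluster points of the iteration, take one whose residual is shortest. A further step leads to another cluster point with the same residual. Unless that residual is zero, repeating the step produces an unbounded set of cluster points along a ray.

The resulting Lemma 1 is known as a statement, since it follows from [2]; the contribution is its proof. Two older ideas enter that proof. Invariance of the set of cluster points is the basis of LaSalle's principle [11]. The fact that an averaged map preserves a distance only by displacing both points equally underlies the strong nonexpansiveness of Bruck and Reich [4]. The closest elementary treatment I know is [1, Theorem 3], which concerns exact iteration of a fixed averaged map.

Section 2 proves the theorem for (2)-(4). Sections 3 and 4 treat monotropic and block-separable programs, and Section 5 comments on the scope of the argument.

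## 2. The Generalized Alternating Direction Method

Notation and basic facts from convex analysis follow [15]. The dual of (1) is

$$\text{minimize}\quad f^*(-M^\top p)+g^*(p). \tag{6}$$

Call $(x,p)$ a *Kuhn-Tucker pair* when $-M^\top p\in\partial f(x)$ and $p\in\partial g(Mx)$. Adding Fenchel's inequalities for $f$ and $g$ gives

$$f(x)+g(Mx)+f^*(-M^\top p)+g^*(p)\ge0, \tag{7}$$

with equality exactly at the Kuhn-Tucker pairs. In particular, the members of such a pair solve (1) and (6), with finite objective values.

**Lemma 1.** Let $R:\mathbb R^s\to\mathbb R^s$ be a map satisfying

$$\|Ru-Rv\|^2\le\langle Ru-Rv,\,u-v\rangle\qquad\text{for all }u,v. \tag{8}$$

Suppose that $w^{k+1}=w^k-\rho_kRw^k+e^k$, where $\sum_k\|e^k\|<\infty$ and $\{\rho_k\}$ is as in (5). If $R$ has a zero, or if $\{w^k\}$ is bounded, then $\{w^k\}$ converges to a zero of $R$.

**Proof.** By (8), $R$ is continuous, and for $0<\rho<2$ the map $T_\rho=I-\rho R$ satisfies

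$$\|T_\rho u-T_\rho v\|^2\le\|u-v\|^2-\rho(2-\rho)\|Ru-Rv\|^2. \tag{9}$$

If $Rw=0$, it follows that $\|w^{k+1}-w\|\le\|w^k-w\|+\|e^k\|$, and so

$$\|w^l-w\|\le\|w^k-w\|+\sum_{i\ge k}\|e^i\|\qquad(l\ge k). \tag{10}$$

Thus $\{w^k\}$ is bounded under either hypothesis. By (10) again, it suffices to find one cluster point that is a zero of $R$.

The set $K$ of cluster points is nonempty and compact. Choose $w\in K$ with $\|Rw\|$ least, and put $r=Rw$. Take a subsequence along which $w^k\to w$ and $\rho_k\to\rho\in(0,2)$. Along it, $w^{k+1}\to w'=w-\rho r$, so $w'\in K$. Since $T_\rho w-T_\rho w'=w'-T_\rho w'=\rho Rw'$, inequality (9) for $w$ and $w'$ reads

$$\rho^2\|Rw'\|^2\le\rho^2\|r\|^2-\rho(2-\rho)\|r-Rw'\|^2 .$$

Minimality of $\|r\|$ forces $Rw'=r$. The same reasoning therefore applies to $w'$. After $j$ repetitions, it gives a point $w-t_jr\in K$ with $t_j\ge j\inf_k\rho_k$. As $K$ is bounded, $r=0$. ■

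**Theorem 1.** Let $M$ have full column rank, let (5) hold, and let $\{\mu_k\}$ and $\{\nu_k\}$ be nonnegative and summable. Take any sequences satisfying (2)-(4).

(a) If a Kuhn-Tucker pair exists, then $(x^k,p^k)$ converges to such a pair $(x^*,p^*)$, and $z^k\to Mx^*$. In particular, $x^*$ solves (1) and $p^*$ solves (6).

(b) If none exists, as is the case when (6) has no optimal solution, then $\{z^k\}$ or $\{p^k\}$ is unbounded.

**Proof.** Dividing $f$, $g$ and $p^k$ by $\lambda$, we may take $\lambda=1$. Define

$$X(v)=\arg\min_x\big\{f(x)+\tfrac12\|Mx-v\|^2\big\},\qquad Z(w)=\arg\min_z\big\{g(z)+\tfrac12\|z-w\|^2\big\}.$$

Both minimands are closed, proper and strongly convex. The minimizers therefore exist, are unique, and are characterized by

$$x=X(v)\iff M^\top(v-Mx)\in\partial f(x),\qquad z=Z(w)\iff w-z\in\partial g(z). \tag{11}$$

Let $\Delta$ denote the difference between two instances of these relations. Monotonicity of subgradients gives

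$$\|M\Delta x\|^2\le\langle M\Delta x,\Delta v\rangle,\qquad\|\Delta z\|^2\le\langle\Delta z,\Delta w\rangle. \tag{12}$$

Hence $MX$ and $Z$ are nonexpansive, and $X$ is continuous because $M$ is injective. Define the residual

$$Rw=z-Mx,\qquad\text{where } z=Z(w),\quad x=X(2z-w).$$

Adding the inequalities (12), with $\Delta v=2\Delta z-\Delta w$, gives $\|\Delta z-M\Delta x\|^2\le\langle\Delta z-M\Delta x,\Delta w\rangle$. This is (8).

If $Rw=0$, then (11) shows that $(x,w-z)$ is a Kuhn-Tucker pair. Conversely, for any Kuhn-Tucker pair $(x,p)$, (11) gives $Z(Mx+p)=Mx$ and $X(Mx-p)=x$, so $R(Mx+p)=0$.

Now put $w^k=z^k+p^k$. Rearranging (4), and completing the squares in (3) and (2), we obtain

$$w^{k+1}=w^k-\rho_k(z^k-Mx^{k+1}),\qquad z^{k+1}\approx_{\nu_k}Z(w^{k+1}),\qquad x^{k+1}\approx_{\mu_k}X(2z^k-w^k). \tag{13}$$

Since $MX$ is nonexpansive, for $k\ge1$ we have

$$\|(z^k-Mx^{k+1})-Rw^k\|\le3\nu_{k-1}+\|M\|\mu_k,$$

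and the right side is summable. So $\{w^k\}_{k\ge1}$ obeys the recursion of Lemma 1.

Suppose that a Kuhn-Tucker pair exists, or that $\{z^k\}$ and $\{p^k\}$ are both bounded. The lemma then gives $w^k\to w^*$ with $Rw^*=0$. By (13) and continuity,

$$z^k\to z^*=Z(w^*),\qquad x^k\to x^*=X(2z^*-w^*),\qquad p^k\to p^*=w^*-z^*.$$

Because $Rw^*=0$, we have $z^*=Mx^*$, and $(x^*,p^*)$ is a Kuhn-Tucker pair. This proves (a) and the contrapositive of (b). ■

To produce Kuhn-Tucker pairs in the two applications, we use the textbook multiplier rule for affine constraints [15, Theorem 28.2].

*Multiplier rule.* Let $F$ be a proper convex function on a euclidean space, $B$ a polyhedral convex set, $E$ a matrix, and $c$ a vector. Suppose that $\gamma=\inf\{F(x):x\in B,\ Ex=c\}$ is finite and that some feasible point lies in $\operatorname{ri}(\operatorname{dom}F)$. Then there is a vector $\pi$ with

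$$F(x)+\langle\pi,c-Ex\rangle\ge\gamma\qquad\text{for all }x\in B.$$

The Lagrangian terms for the inequalities defining $B$ are nonpositive on $B$, and have been dropped.

## 3. Monotropic Programs

Let $h_1,\dots,h_n$ be closed proper convex functions on $\mathbb R$, let $A=(a_{ij})$ be an $m\times n$ matrix with columns $A_j$, and let $b\in\mathbb R^m$. The corresponding monotropic program and its dual are

$$\text{minimize}\quad h(x)=\sum_{j=1}^nh_j(x_j)\quad\text{subject to } Ax=b, \tag{14}$$

$$\text{minimize}\quad h^*(A^\top\pi)-b^\top\pi=\sum_{j=1}^nh_j^*(\langle A_j,\pi\rangle)-b^\top\pi. \tag{15}$$

Write $r(x)=b-Ax$, and let $d(i)$ count the nonzero entries of row $i$. As is implicit in [6], each $d(i)$ is positive. From arbitrary $y^0$ and $\pi^0$, the *alternating step method* computes

$$x_j^{k+1}\approx_{\varepsilon_k}\arg\min_{x_j}\bigg\{h_j(x_j)-\langle A_j,\pi^k\rangle x_j+\frac{\lambda\|A_j\|^2}{2}\Big(x_j-y_j^k-\frac1{\|A_j\|^2}\sum_{i=1}^m\frac{a_{ij}r_i(y^k)}{d(i)}\Big)^2\bigg\}, \tag{16}$$

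$$\pi_i^{k+1}=\pi_i^k+\frac{\lambda\rho_k}{d(i)}r_i(x^{k+1}),\qquad y^{k+1}=\rho_kx^{k+1}+(1-\rho_k)y^k. \tag{17}$$

This is recursion (18) of [6], with the missing square on the penalty term restored.

The hypothesis in [6] is that both (14) and (15) have solutions. To obtain equality in (7) from this, one also needs the absence of a duality gap. That fact is due to Rockafellar [16]; a short proof of the required case is included for completeness.

**Lemma 2.** If $x^*$ solves (14) and $h(x^*)$ is finite, then the infimum in (15) is $-h(x^*)$.

**Proof.** Let $B=\prod_j\operatorname{cl}(\operatorname{dom}h_j)$ and $P=\{x\in B:Ax=b\}$, and choose $\bar x\in\operatorname{ri}P$. A coordinate $x_j$ that is not constant on $P$ takes values on both sides of $\bar x_j$, so for such a coordinate $\bar x_j\in\operatorname{int}(\operatorname{dom}h_j)$.

Fix $\delta>0$. For each coordinate that is constant on $P$, replace $h_j$ by an affine minorant whose value at $x_j^*$ is at least $h_j(x_j^*)-\delta$. Such a minorant exists because $h_j$ is closed proper convex. The resulting sum $F$ satisfies

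$$F\le h,\qquad F\ge h(x^*)-n\delta\ \text{ on }P,\qquad \bar x\in\operatorname{int}(\operatorname{dom}F).$$

The multiplier rule for $F$ therefore gives $\pi$ such that $h(x)+\langle\pi,b-Ax\rangle\ge h(x^*)-n\delta$ on $B$. This also holds off $B$, where $h=+\infty$. Thus $h^*(A^\top\pi)-b^\top\pi\le-h(x^*)+n\delta$. Let $\delta\to0$. The opposite bound is Fenchel's inequality. ■

In [6], the method is identified with an instance of (2)-(4) in dimension $mn$, and a proof using only sequences of dimensions $m$ and $n$ is asked for. Later work supplies the means. Pock and Chambolle [14] recognized the method as a diagonally preconditioned primal-dual iteration, and O'Connor and Vandenberghe [13] reduced primal-dual iterations to Douglas-Rachford splitting by adjoining a matrix square root; see also [3]. The next proof borrows that device.

**Theorem 2.** Let $A$ have no zero row or column, let (5) hold, and let $\{\varepsilon_k\}$ be nonnegative and summable. Take any sequences satisfying (16)-(17). If (14) and (15) both have optimal solutions of finite value, then $\{x^k\}$ converges to a solution of (14) and $\{\pi^k\}$ to a solution of (15). If (15) has no optimal solution, then $\{y^k\}$ or $\{\pi^k\}$ is unbounded.

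**Proof.** Put $D=\operatorname{diag}(d(i))$ and $Q=\operatorname{diag}(\|A_j\|^2)$. The Cauchy-Schwarz inequality, applied to the nonzero entries of each row, gives

$$x^\top A^\top D^{-1}Ax=\sum_i\frac1{d(i)}\Big(\sum_ja_{ij}x_j\Big)^2\le\sum_{i,j}a_{ij}^2x_j^2=x^\top Qx.$$

Hence $Q-A^\top D^{-1}A=S^\top S$ for some $n\times n$ matrix $S$. Let $c=D^{-1/2}b$, let $f=h$, let $g$ be the indicator function of $\mathbb R^n\times\{c\}$, and set

$$M=\begin{bmatrix}S\\ D^{-1/2}A\end{bmatrix},\qquad z^k=(Sy^k,\,c),\qquad p^k=(0,\,-D^{1/2}\pi^k).$$

Since $M^\top M=Q$, the matrix $M$ has full column rank. Problem (1) is now (14). The objective of (6) is $+\infty$ unless $p$ has the form $(0,-D^{1/2}\pi)$, and then it equals the objective of (15).

We check the recursions. The identities

$$M^\top M=Q,\qquad M^\top p^k=-A^\top\pi^k,\qquad M^\top z^k=Qy^k+A^\top D^{-1}r(y^k)$$

show that the minimand in (2) is, up to a constant, the sum of those in (16). So (2) holds with $\mu_k=\sqrt n\,\varepsilon_k$. Next,

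$$\rho_kMx^{k+1}+(1-\rho_k)z^k=z^{k+1}-\big(0,\ \rho_kD^{-1/2}r(x^{k+1})\big). \tag{18}$$

The projection of this point onto $\operatorname{dom}g$ is $z^{k+1}$, and $\langle p^k,\cdot\rangle$ is constant on $\operatorname{dom}g$. So (3) holds with $\nu_k=0$. By (18), equation (4) is the update of $\pi^k$ in (17).

If (14) and (15) have solutions of finite value, Lemma 2 shows that they give equality in (7), and Theorem 1(a) applies. If (15) has no solution, neither does (6). Theorem 1(b) then makes $\{z^k\}$ or $\{p^k\}$ unbounded, and hence also $\{y^k\}$ or $\{\pi^k\}$. ■

## 4. Block-Separable Programs: the Epigraphic Projection Method

Now split $x$ into blocks $x_j\in\mathbb R^{n_j}$, $j=1,\dots,d$, and take the problem

$$\text{minimize}\quad\sum_{j=1}^dh_{0j}(x_j)\qquad\text{subject to}\quad\sum_{j=1}^dh_{ij}(x_j)\le0,\quad i=1,\dots,m. \tag{19}$$

Here $m\ge1$, the $h_{ij}$ with $i\ge1$ are finite convex functions, and the $h_{0j}$ are closed proper convex. This covers the objectives allowed in [6], which are finite convex functions restricted to closed convex sets.

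Following [6], let $U=\{u\in\mathbb R^{md}:\sum_ju_{ij}=0\text{ for all }i\}$, and write $\iota_C$ for the indicator function of a set $C$. With $i$ running from $1$ to $m$, define

$$f(x,u)=\sum_jh_{0j}(x_j)+\iota_U(u),\qquad M(x,u)=\big((x_j,u_{ij})\big)_{i,j},\qquad g=\iota_{\prod_{i,j}\operatorname{epi}h_{ij}}. \tag{20}$$

These $f$ and $g$ are closed proper convex, and $M$ is injective. Denote the $(i,j)$ blocks of the second and third iterates of (2)-(4) by $(z_{ij}^k,v_{ij}^k)$ and $(p_{ij}^k,q_{ij}^k)$.

On completing squares, (2) separates into one minimization for each $x_j$ and the projection of $v^k-q^k/\lambda$ onto $U$. Likewise, (3) separates into projections $\Pi_{ij}$ onto the sets $\operatorname{epi}h_{ij}$. With the abbreviation

$$t_{ij}^k=\rho_k(x_j^{k+1},u_{ij}^{k+1})+(1-\rho_k)(z_{ij}^k,v_{ij}^k),$$

one obtains the *epigraphic projection method*:

$$x_j^{k+1}\approx_{\phi_k}\arg\min_{x_j}\Big\{h_{0j}(x_j)+\Big\langle\sum_ip_{ij}^k,x_j\Big\rangle+\frac{m\lambda}2\Big\|x_j-\frac1m\sum_iz_{ij}^k\Big\|^2\Big\}, \tag{21}$$

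$$u_{ij}^{k+1}=\Big(v_{ij}^k-\frac1d\sum_lv_{il}^k\Big)-\frac1\lambda\Big(q_{ij}^k-\frac1d\sum_lq_{il}^k\Big), \tag{22}$$

$$(z_{ij}^{k+1},v_{ij}^{k+1})\approx_{\theta_k}\Pi_{ij}\Big(t_{ij}^k+\frac1\lambda(p_{ij}^k,q_{ij}^k)\Big), \tag{23}$$

$$(p_{ij}^{k+1},q_{ij}^{k+1})=(p_{ij}^k,q_{ij}^k)+\lambda\big(t_{ij}^k-(z_{ij}^{k+1},v_{ij}^{k+1})\big). \tag{24}$$

Any sequences satisfying (21)-(24) thus satisfy (2)-(4) with $\mu_k=\sqrt d\,\phi_k$ and $\nu_k=\sqrt{md}\,\theta_k$. These are recursions (39)-(43) of [6]. The factors $1/d$ in (22) are missing from the text of [6], but are required by the minimization (35) that defines this step there.

**Theorem 3.** Under the assumptions above, let (5) hold, and let $\{\phi_k\}$ and $\{\theta_k\}$ be nonnegative and summable. Suppose that (19) has an optimal solution of finite value, and that some $\bar x$ satisfies the Slater condition

$$\bar x_j\in\operatorname{ri}(\operatorname{dom}h_{0j})\ \text{ for all }j,\qquad\sum_jh_{ij}(\bar x_j)<0\ \text{ for all }i\ge1. \tag{25}$$

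Then, from any starting point, the sequence $\{x^k\}$ of (21)-(24) converges to a solution of (19).

**Proof.** Define $u(x)\in U$ by

$$u_{ij}(x)=h_{ij}(x_j)-\frac1d\sum_lh_{il}(x_l).$$

If $x$ satisfies the constraints of (19), then $M(x,u(x))\in\operatorname{dom}g$. Conversely, if $u\in U$ and $M(x,u)\in\operatorname{dom}g$, summing $h_{ij}(x_j)\le u_{ij}$ over $j$ shows that $x$ satisfies those constraints. So (1), with the data (20), has the same finite optimal value $\gamma$ as (19). It has a solution $\xi^*$, and the $x$-part of each of its solutions solves (19).

Let $\bar\xi=(\bar x,u(\bar x))$. By (25), $\bar\xi\in\operatorname{ri}(\operatorname{dom}f)$ and $u_{ij}(\bar x)>h_{ij}(\bar x_j)$. Finite convex functions are continuous, so $M\bar\xi\in\operatorname{int}(\operatorname{dom}g)$. Apply the multiplier rule to $f(\xi)+g(\zeta)$ with the constraint $\zeta-M\xi=0$. It gives $\pi$ such that

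$$f(\xi)+g(\zeta)+\langle\pi,M\xi-\zeta\rangle\ge\gamma\qquad\text{for all }\xi,\zeta.$$

Equivalently, $f^*(-M^\top\pi)+g^*(\pi)\le-\gamma$. Hence $(\xi^*,\pi)$ gives equality in (7), and Theorem 1(a) applies. ■

## 5. Conclusion

The convergence analysis behind all three theorems comes down to two uses of inequality (9). Applied to a cluster point of least residual and its successor, it shows that the residual is zero. Applied to that zero and the iterates, it shows that the whole sequence converges. The first use requires no solution to be known in advance, so the unboundedness assertions need no separate proof. It also takes place after passing to the limit, where the errors have vanished, so they never enter a squared estimate.

The argument depends on finite dimension and on the bounds (5), both of which are hypotheses of [6]. It does not yield the convergence rates or the infinite-dimensional results available from the longer analyses in [2, 5].
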